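\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathfrak F}

\begin{document}

\title{Global structural controllability and universality of nonlinear networked systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Angulo, Aparicio and Moog proved that a network admits accessible nonlinear dynamics exactly when its inputs reach every state node. Accessibility, however, does not guarantee that a desired state can be attained. Here we prove that, with inputs of unrestricted amplitude, the same condition makes generic smooth or entire dynamics globally controllable in any positive time. Genericity holds both in Baire category, for convergence on compact sets, and almost surely for a Gaussian model. In fact, the input of a generic system approximately realizes every transformation of the state space in a group that we compute from the graph, and no larger group is possible. If every state node also reaches an output, each initial state variable can generically be read from one output sample to any accuracy. We also find the exact graph condition for the structural accessibility of control-affine systems.
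\end{abstract}

\begin{IEEEkeywords}
networks; nonlinear systems; controllability; observability; diffeomorphisms.
\end{IEEEkeywords}

\section{Introduction}

For many biological and engineered systems we know which variables interact, but not the laws of their interaction. Structural control theory asks what this information says about our ability to steer and monitor them. For linear dynamics the answer is Lin's theorem \cite{lin}, which underlies the selection of driver nodes in large networks \cite{lsb}. For nonlinear dynamics, Angulo, Aparicio and Moog \cite{aam} showed that paths from the inputs to all state nodes characterize the existence of an accessible system. Paths from all state nodes to the outputs characterize the existence of a locally observable one.

These two properties are local, and they are guaranteed only away from an exceptional set of states. Moreover, an accessible system may be unable to reach many of its states. Global conclusions are known in other settings. Pickard et al.\ \cite{pickard} give necessary conditions, and a more restrictive sufficient condition, for the structural controllability of homogeneous polynomial systems of odd degree. Joly \cite{joly} proves generic global observability results for coupled cell networks without inputs. When no graph is imposed, there are genericity theorems for steering one state \cite{lobry} or finitely many states \cite{as1,clt}, and there are sufficient conditions for controlling the whole flow \cite{ac,as2,ak,bp}. Those genericity theorems do not apply to a sparse network, whose dynamics form a subspace of infinite codimension.

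In this Note we keep the graph condition of \cite{aam} and replace accessibility by a much stronger conclusion. We associate to the graph a group of diffeomorphisms, defined by constraints that all flows on the network obey. We prove that if the inputs reach every state node and have unrestricted amplitude, then a generic system approximates \emph{every} element of this group, in any prescribed time. We call such a system universal. For example, one scalar input applied at one node of a generic directed ring of at least two nodes approximates any volume-preserving transformation of the state space. Universality implies exact global controllability. When all state nodes also reach the outputs, it yields a strong form of global observability for generic outputs.

The same argument gives two further results. It settles the control-affine case, for which \cite[Remark 3]{aam} observes that the graph condition must change but does not determine the new one. It also shows that, when the inputs reach every state node, almost every system is accessible at \emph{every} state, even with arbitrarily small inputs.

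Our proofs borrow four classical ideas: the enlargement of control systems of Jurdjevic and Kupka \cite{jk} (see \cite{agr,bp} for recent versions), Birkhoff's functions with dense translates \cite{birkhoff}, the generation of vector fields by shears of Anders\'en and Lempert \cite{al}, and Tougeron's criterion for infinite codimension \cite{tougeron}.

Section II recalls the theorem that we strengthen, and Section III states our results. Sections IV to VI contain the proofs. Section VII discusses their scope.

\section{Preliminaries}

Let $\G=({\sf X\cup U\cup Y},{\sf A\cup B\cup C})$ be a directed graph with $N\geq1$ state nodes, $M$ input nodes and $P$ output nodes. Its edges have the form ${\sf x}_j\to{\sf x}_i$ in $\sf A$ (self-loops are allowed), ${\sf u}_j\to{\sf x}_i$ in $\sf B$, and ${\sf x}_j\to{\sf y}_p$ in $\sf C$. We call $\G$ \emph{input-connected} if every state node can be reached from $\sf U$, and \emph{output-connected} if every state node can reach $\sf Y$. An SCC is a strongly connected component of the state graph $\G({\sf X},{\sf A})$. It is \emph{loop-free} if none of its nodes has a self-loop.

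We consider systems
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x),
\end{equation}
with $x\in\R^N$, $u\in\R^M$ and $y\in\R^P$. We write $v=(x,u)$ and $f^u=f(\cdot,u)$. The graph of \eqref{eq:sys} has one edge for each first partial derivative of a component of $f$ or $h$ that does not vanish identically. Following \cite{aam}, $\mathfrak D(\G)$ denotes the meromorphic systems with graph $\G$. Such a system is \emph{accessible} if it has no autonomous element, that is, no non-constant meromorphic $\xi(x)$ whose time derivatives are all independent of the input. It is \emph{locally observable} if the differentials of the output and its time derivatives span $\mathrm dx_1,\dots,\mathrm dx_N$ over the meromorphic functions.

\begin{theorem}[{\cite[Theorem 2]{aam}}]\label{thm:old}
$\mathfrak D(\G)$ contains:
\begin{itemize}
\item[(i)] an accessible system iff $\G$ is input-connected;
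\item[(ii)] a locally observable system iff $\G$ is output-connected.
\end{itemize}
\end{theorem}

\begin{example}
The system $\dot x_1=u$, $\dot x_2=u^2$ is accessible, but no input decreases $x_2$. The system $\dot x=u$, $y=\sin x$ is locally observable, but no input distinguishes $x$ from $x+2\pi$.
\end{example}

\section{Problem statement and Main results}

Global questions require dynamics without poles. Let $\F(\G)$ be the vector space of pairs $\{f,h\}$ in which each component is a function of the variables that point to its node. Our results hold for each of two versions of this space:
\begin{itemize}
\item smooth components, with uniform convergence of all derivatives on compact sets;
\item real entire components, with uniform convergence on complex compact sets.
\end{itemize}
Both are Fr\'echet spaces in which polynomials are dense. A \emph{residual} set contains a countable intersection of open dense sets, and is therefore dense.

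Inputs are piecewise constant, with no bound on their values. An input $u$ of duration $T$ defines a \emph{transition map} $\Phi_u:x(0)\mapsto x(T)$ on an open subset of $\R^N$. For smooth maps defined on open sets, $\Phi_n\to\Psi$ means that each compact subset of the domain of $\Psi$ eventually lies in the domain of $\Phi_n$, and that the maps and all their derivatives converge uniformly on it.

We first identify what the graph forbids. Write $j\preceq i$ if $j=i$ or there is a path from ${\sf x}_j$ to ${\sf x}_i$. The matrices $A$ with $A_{ij}=0$ unless $j\preceq i$ form an algebra. On it, taking the diagonal block $A_{SS}$ of an SCC $S$ is multiplicative. Let $H$ be the group of matrices in this algebra with $\det A_{SS}>0$ for all SCCs, and $\det A_{SS}=1$ for the loop-free ones. Its Lie algebra $\mathfrak h$ consists of the matrices in the algebra with $\operatorname{tr}A_{SS}=0$ for all loop-free $S$.

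\begin{definition}
The \emph{group of the network}, $\Gamma(\G)$, consists of the diffeomorphisms $\Psi$ of $\R^N$ such that $D\Psi(x)\in H$ for all $x$.
\end{definition}

Every system in $\F(\G)$ has $Df^u(x)\in\mathfrak h$, so the variational equation gives $D\Phi_u(x)\in H$. Hence \emph{no diffeomorphism outside $\Gamma(\G)$ is a limit of transition maps}. Our problem is whether this is the only obstruction.

\begin{definition}
A system in $\F(\G)$ is:
\begin{itemize}
\item[(i)] \emph{$k$-controllable} if, given $T>0$ and two $k$-tuples, each of distinct states, some input of duration $T$ maps the first tuple exactly to the second. For $k=1$ we say \emph{controllable}.
\item[(ii)] \emph{universal} if, given $T>0$ and $\Psi\in\Gamma(\G)$, there are inputs $u_n$ of duration $T$ with $\Phi_{u_n}\to\Psi$.
\item[(iii)] \emph{readable} if, for each $j$, there is an output $y_p$ such that, given $T>0$, there are inputs $u_n$ of duration $T$ with $h_p\circ\Phi_{u_n}\to x_j$.
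\end{itemize}
\end{definition}

In a readable system the single sample $y_p(T)$ displays $x_j(0)$ to any accuracy, and one input serves for all initial states in a given compact set. In particular, any two states can be distinguished.

We use two concrete families of dynamics. In the \emph{Gaussian model}, each component of $\{f,h\}$ is an independent copy of
\begin{equation}\label{eq:gauss}
e^{-|w|^2/2}\sum_{\alpha}\gamma_\alpha\frac{w^\alpha}{\sqrt{\alpha!}},
\end{equation}
where $w$ lists the variables that point to its node and the $\gamma_\alpha$ are independent standard normal variables. This function is almost surely entire, and its covariance is $e^{-|w-w'|^2/2}$. For the second family, assign a different prime $q_{ij}$ to each edge ${\sf v}_j\to{\sf x}_i$. Let $\omega_{imj}$ be the fractional part of $m\sqrt{q_{ij}}$, and define $\Sigma$ by
\begin{equation}\label{eq:sigma}
\Sigma_i(v)=\exp\Big(\sum_j v_j\Big)\sum_{m\geq1}2^{-m}\cos\Big(\sum_j\omega_{imj}v_j\Big),
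\end{equation}
where $j$ runs over the nodes that point to ${\sf x}_i$. These functions are also entire.

We can now state the main theorem.

\begin{theorem}\label{thm:main}\hfill
\begin{itemize}
\item[(i)] $\F(\G)$ contains a universal system iff it contains a controllable system iff $\G$ is input-connected. In that case the following are universal and controllable:
\begin{itemize}
\item[(a)] all systems in a residual subset of $\F(\G)$;
\item[(b)] almost all systems of the Gaussian model;
\item[(c)] $\{f+\varepsilon\Sigma,h\}$, for every $\varepsilon\neq0$ and every $\{f,h\}\in\F(\G)$ such that $f$ and each of its derivatives grow at most polynomially on $\R^{N+M}$.
\end{itemize}
\item[(ii)] Let $\G$ be input-connected. Then $\F(\G)$ contains a readable system iff $\G$ is output-connected. In that case the systems in (a) and (b) can also be taken readable.
\end{itemize}
The systems in (a) and (b) can be taken to have graph exactly $\G$.
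\end{theorem}
\begin{proof}
Point (i) and the last sentence are proved in Section IV, and point (ii) in Section V.
\end{proof}

\begin{example}\label{ex:groups}
For the chain ${\sf u}\to{\sf x}_1\to{\sf x}_2$, the group consists of the maps $(x_1+c,\,x_2+\phi(x_1))$ with $\phi$ smooth. A polynomial system produces only polynomials $\phi$ of bounded degree, so non-polynomial terms such as \eqref{eq:sigma} cannot be avoided. For a directed ring of $N\geq2$ nodes, the group consists of all diffeomorphisms with Jacobian determinant one. Adding one self-loop enlarges it to all orientation-preserving diffeomorphisms.
\end{example}

The graph also decides when one signal can steer several copies of the system independently.

\begin{corollary}\label{cor:k}
Let $k\geq2$. Then $\F(\G)$ contains a $k$-controllable system iff $\G$ is input-connected, its state graph is strongly connected, and $N\geq2$. In that case every universal system is $k$-controllable.
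\end{corollary}

Next we consider dynamics that are affine in $u$. Let ${\sf X}_0$ be the set of state nodes that receive no edge of $\sf A$.

\begin{theorem}\label{thm:affine}
The following are equivalent:
\begin{itemize}
\item[(i)] $\mathfrak D(\G)$ contains an accessible control-affine system;
\item[(ii)] $\mathfrak D(\G)$ contains an entire system $\dot x=f(x)+Bu$ that is universal and controllable;
\item[(iii)] $\G$ is input-connected, and the nodes of ${\sf X}_0$ can be matched to distinct input nodes by edges of $\sf B$.
\end{itemize}
When they hold, one can take in (ii) any $B$ with zero pattern $\sf B$ whose rows indexed by ${\sf X}_0$ are independent, and any $f$ in a residual set that depends on $B$.
\end{theorem}

Our last result needs no large inputs. At a point $(x,u)$, let $g_\alpha=\partial_u^\alpha f(\cdot,u)$ for $\alpha\in\mathbb N^M$, as in \cite{coron}, and consider
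\begin{align}
&[g_{\alpha_1},[g_{\alpha_2},\dots,[g_{\alpha_{n-1}},g_{\alpha_n}]\dots]],&&n\geq1,\ \alpha_n\neq0,\label{eq:br}\\
&L_{g_{\alpha_1}}\cdots L_{g_{\alpha_n}}h_p,&&n\geq0.\label{eq:obs}
\end{align}
Here $[g,g']=Dg'\,g-Dg\,g'$ and $L_g$ is the Lie derivative. The \emph{accessibility rank condition} holds at $(x,u)$ if the fields \eqref{eq:br} span $\R^N$ at $x$. The \emph{observability rank condition} holds if the differentials of \eqref{eq:obs} have rank $N$ at $x$. Each $g_\alpha$ is a limit of linear combinations of fields $f^{u'}$ with $u'$ near $u$. So these conditions imply the rank conditions of \cite{hk} for inputs confined to any neighborhood of $u$. The reachable set from $x$ then has interior points, respectively the system is locally weakly observable at $x$.

Let $\mathcal P_r\subset\F(\G)$ be the space of polynomial pairs of degree at most $r$.

\begin{theorem}\label{thm:small}
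Let $\G$ be input-connected. There is an integer $r$, depending only on $\G$, with the following property. For every smooth $\{f,h\}\in\F(\G)$ and Lebesgue-almost every $Q\in\mathcal P_r$, the system $\{f,h\}+Q$ satisfies the accessibility rank condition at every point $(x,u)$. If $\G$ is also output-connected, it satisfies the observability rank condition at every point as well.
\end{theorem}

\subsection{Minimal sets of driver, sensor and input nodes}

Suppose that only the state graph is given. Driver nodes are the state nodes that we connect to inputs, and sensor nodes are those that we connect to outputs. A root SCC has no incoming edges from other SCCs, and a top SCC has no outgoing edges to them.

\begin{corollary}\hfill
\begin{itemize}
\item[(i)] The minimal driver sets that allow a controllable system, or a universal one, consist of one node from each root SCC. One input suffices. Given such drivers, the minimal sensor sets that allow a readable system consist of one node from each top SCC. One output suffices.
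\item[(ii)] For control-affine dynamics the minimal driver sets are the same, but the minimal number of inputs is $\max\{1,|{\sf X}_0|\}$.
\end{itemize}
\end{corollary}

Indeed, $\G$ is input-connected iff each root SCC contains a driver, and output-connected iff each top SCC contains a sensor. Each node of ${\sf X}_0$ is a root SCC. Theorem \ref{thm:affine} requires distinct inputs for these nodes, while the other drivers can share any input. The sets in (i) are those found in \cite{aam}, so the global properties cost no additional nodes.

\section{Proof of the Structural Controllability Theorem}

The idea is that a variable already under control can be displaced far away, where it acts on its neighbors in a different manner, and then be brought back. We first show that generic couplings offer all the behaviors we need.

Let $b=(b_X,b_U)\in\R^{N+M}$. A component of $\{f,h\}$ is \emph{moved by $b$} if $b_j\neq0$ for some ${\sf v}_j$ that points to its node. Let $\varphi$ be the tuple of these components. The pair is \emph{transitive along $b$} if the translates $\varphi(\cdot+ab)$, $a\in\R$, are dense in the product of the corresponding spaces of smooth functions.

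\begin{lemma}\label{lem:generic}
For fixed $b$, transitivity along $b$ holds on a residual subset of $\F(\G)$, and almost surely in the Gaussian model.
\end{lemma}
\begin{proof}
Let $O$ be a nonempty member of a countable base of the product. It suffices to show that the pairs having a translate in $O$ form an open dense set of probability one. Openness is clear.

For density, start from a polynomial pair, and choose a tuple of polynomials in $O$. Consider a moved component $R(w)$ and the corresponding entry $Q(w)$ of that tuple. Let $\beta\neq0$ be the projection of $b$ on the variables $w$. Replace $R$ by the entire function
\[
R_a(w)=R(w)+\big[Q(w-a\beta)-R(w)\big]\,\chi\Big(\frac{\beta\cdot w}{|\beta|^2}-\frac a2\Big),
\qquad
\chi(s)=\frac1{\sqrt\pi}\int_{-\infty}^0e^{-(s+t)^2}\mathrm dt .
\]
For $s$ in a complex compact set, both $\chi(s-a/2)$ and $1-\chi(s+a/2)$ are $O(e^{-a^2/8})$ as $a\to+\infty$. Hence $R_a\to R$ and $R_a(\cdot+a\beta)\to Q$. Using the same $a$ in all moved components proves density.

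The law of \eqref{eq:gauss} has full support among smooth functions. Indeed, the products of $e^{-|w|^2/2}$ with polynomials are dense, a sufficiently distant tail of the series is small with positive probability, and the finitely many other coefficients are independent of that tail and have a positive density. Thus $O$ has positive probability. Translation by $b$ preserves the law of $\varphi$. It is mixing, because the covariances between finitely many values of $\varphi$ and of $\varphi(\cdot+nb)$ tend to zero. By the ergodic theorem, almost every orbit visits $O$.
\end{proof}

We identify $\partial_i$ with the $i$-th coordinate vector. Let $\V_i$ be the space of fields $\phi\,\partial_i$, where $\phi$ is a smooth function of the \emph{state} variables that point to ${\sf x}_i$. In particular $\partial_i\in\V_i$. We work with pairs $(\tau,g)$ formed by a real number and a smooth field on $\R^N$. The number will record the time spent in following the field. For a closed convex cone $\K$ of such pairs, define the closed linear space
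\[
E(\K)=\{g:(0,g)\in\K\text{ and }(0,-g)\in\K\}.
\]
Let $\K_b$ be the closed convex cone generated by the pairs $(1,f(\cdot+ab_X,ab_U))$, $a\in\R$. We call $f$ \emph{rich along $b$} if $\V_i\subset E(\K_b)$ whenever $f_i$ is moved by $b$.

\begin{lemma}\label{lem:rich}\hfill
\begin{itemize}
\item[(i)] If $\{f,h\}$ is transitive along $b$, then $f$ is rich along $b$.
\item[(ii)] The dynamics $f+\varepsilon\Sigma$ of Theorem \ref{thm:main}(c) is rich along every coordinate vector of $\R^{N+M}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $f_i$ be moved by $b$, and let $g\in\V_i$. Translation does not change the components that are not moved. So transitivity gives $(1,f^0\pm\lambda g)\in\K_b$ for all $\lambda>0$. Divide by $\lambda$ and let $\lambda\to\infty$.

(ii) Let $b$ be the $j$-th coordinate vector, and put $F_a=(f+\varepsilon\Sigma)(\cdot+ab_X,ab_U)$. Fix an edge ${\sf v}_j\to{\sf x}_i$, an integer $m\geq1$ and $\theta\in\R$. The cone $\K_b$ contains
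\begin{equation}\label{eq:avg}
\frac1L\int_0^L\big[1+\cos(\omega_{imj}a+\theta)\big]\,e^{-a}\,(1,F_a)\,\mathrm da ,
\end{equation}
since the weight is nonnegative. As $L\to\infty$, the contributions of the first entry, of $f$, and of the unmoved components of $\Sigma$ tend to zero. In a moved component $\Sigma_{i'}$, the factor $e^{-a}$ cancels the exponential growth. What remains is a series of sinusoids in $a$ with frequencies $\omega_{i'm'j}$. It converges with all its $x$-derivatives, uniformly in $a$ and locally uniformly in $x$.

The number $1$ and the square roots of distinct primes are rationally independent, so these frequencies are positive and pairwise different. Only the term $(i',m')=(i,m)$ survives the averaging, and \eqref{eq:avg} tends to
\[
\big(0,\ \varepsilon2^{-m-1}e^{\ell(x)}\cos(\eta_m\cdot x-\theta)\,\partial_i\big).
\]
Here $\ell(x)=\sum_lx_l$ and $\eta_m\cdot x=\sum_l\omega_{iml}x_l$, with both sums over the state nodes that point to ${\sf x}_i$. Replacing $\theta$ by $\theta+\pi$ changes the sign, so this field is in $E(\K_b)$.

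By Kronecker's theorem the $\eta_m$ are dense in the unit cube. Hence $E(\K_b)$ contains $e^{\ell(x)}\cos(\eta\cdot x-\theta)\partial_i$ for all $\eta$ in the cube, and therefore its $\eta$-derivatives at $\eta=0$. These give $e^{\ell(x)}\partial_i$ times every monomial in the variables $x_l$. Such fields span a dense subspace of $\V_i$.
\end{proof}

Call a closed convex cone $\K$ \emph{stable} for $f$ if it contains $(1,f(\cdot+c,u))$ for every $u\in\R^M$ and every constant field $c\in E(\K)$. We say that $f$ \emph{saturates} if $\V_1,\dots,\V_N\subset E(\K)$ for every stable $\K$.

\begin{lemma}\label{lem:prop}
If $\G$ is input-connected and $f$ is rich along every coordinate vector, then $f$ saturates.
\end{lemma}
\begin{proof}
Let $\K$ be stable. Then $\K_b\subset\K$ whenever $b_X\in E(\K)$. The coordinate vector of an input has $b_X=0$, so $\V_i\subset E(\K)$ for each edge ${\sf u}_j\to{\sf x}_i$. If $\V_j\subset E(\K)$, then $\partial_j\in E(\K)$, so $\V_i\subset E(\K)$ for each edge ${\sf x}_j\to{\sf x}_i$. Conclude by induction on the distance from $\sf U$.
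\end{proof}

The next lemma identifies the Lie algebra generated by the graph. Let $\mathfrak L$ be the space of smooth fields with $Dg(x)\in\mathfrak h$ for all $x$.

\begin{lemma}\label{lem:lie}
Let $E$ be a closed linear space of fields containing all the $\V_i$. Suppose that $[g,g']\in E$ whenever $g,g'\in E$ and $g$ is complete. Then $\mathfrak L\subset E$.
\end{lemma}
\begin{proof}
In each bracket below, the first field is a shear $\phi\,\partial_i$ with $\partial_i\phi=0$, and is therefore complete. Since $E$ is closed, conclusions for polynomial coefficients extend to smooth ones.

\emph{Step 1.} Let $J_i=\{j\neq i:j\preceq i\}$. We claim that $\phi\,\partial_i\in E$ for every smooth $\phi$ of the variables indexed by $J_i$. Suppose that this is known for a set $W\subsetneq J_i$ containing all $j\neq i$ with ${\sf x}_j\to{\sf x}_i$. The smallest such set is covered by $\V_i$. A shortest path from $J_i\setminus W$ to ${\sf x}_i$ contains an edge ${\sf x}_j\to{\sf x}_m$ with $j\in J_i\setminus W$ and $m\in W$. For a polynomial $Q$ in the variables indexed by $W$,
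\[
[x_j^k\partial_m,\ Q\,\partial_i]=x_j^k(\partial_mQ)\,\partial_i\in E .
\]
Every such polynomial has the form $\partial_mQ$. So we can add $j$ to $W$, and the claim follows by induction.

\emph{Step 2.} Fix an SCC $S$. Let $\mathcal A_S$ be the smooth functions of the variables in $S$ or upstream of $S$. For distinct $i,m\in S$ we claim that
\begin{equation}\label{eq:ham}
(\partial_i\phi)\,\partial_m-(\partial_m\phi)\,\partial_i\in E\qquad\text{for all }\phi\in\mathcal A_S .
\end{equation}
Indeed, let $\phi=x_i^kx_m^lQ$ be a monomial with $Q$ free of $x_i$ and $x_m$. Then \eqref{eq:ham} equals $[x_m^lQ\,\partial_i,\ x_i^k\partial_m]$, and Step 1 provides both fields.

\emph{Step 3.} Let $g\in\mathfrak L$. It suffices to show that $\sum_{i\in S}g_i\partial_i\in E$ for each $S$. Its coefficients are in $\mathcal A_S$. Choose $m\in S$, with a self-loop if possible. For $i\in S\setminus\{m\}$ choose $\phi_i\in\mathcal A_S$ with $\partial_m\phi_i=g_i$. Adding the corresponding fields \eqref{eq:ham} leaves $\psi\,\partial_m$, where
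\[
\psi=g_m+\sum_{i\in S\setminus\{m\}}\partial_i\phi_i\in\mathcal A_S,\qquad \partial_m\psi=\sum_{i\in S}\partial_ig_i .
\]
If $S$ is loop-free, then $\partial_m\psi=0$ and Step 1 applies. Otherwise $x_m^{k+1}\partial_m\in\V_m$. For every monomial $Q\in\mathcal A_S$ free of $x_m$ we get
\[
[Q\,\partial_m,\ x_m^{k+1}\partial_m]=(k+1)x_m^kQ\,\partial_m\in E ,
\]
and again $\psi\,\partial_m\in E$.
\end{proof}

We now pass from fields to inputs. Let $e^{tg}$ denote the local flow of $g$, and put $\Psi^*g=(D\Psi)^{-1}(g\circ\Psi)$. We use four standard facts about the convergence defined in Section III:
\begin{itemize}
\item[(F1)] it is preserved by composition;
\item[(F2)] $g_n\to g$ implies $e^{tg_n}\to e^{tg}$;
\item[(F3)] $(e^{tg/n}\circ e^{tg'/n})^n\to e^{t(g+g')}$;
\item[(F4)] for a smooth time-dependent field $g_t$, the maps $e^{g_{(n-1)/n}/n}\circ\dots\circ e^{g_0/n}$ converge to its flow from time $0$ to time $1$.
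\end{itemize}
For uniform convergence, (F2)--(F4) are continuous dependence and the convergence of consistent one-step methods \cite{hnw}. They extend to derivatives because the derivatives of a flow up to a given order form the flow of a prolonged field, which depends linearly and continuously on the original one.

\begin{lemma}\label{lem:univ}
If $f$ saturates, then the system is universal.
\end{lemma}
\begin{proof}
Add a clock $x_0$, so that an input of duration $T$ acts by $(x_0,x)\mapsto(x_0+T,\Phi_u(x))$. Let $\mathcal R$ be the set of limits of these maps. It is closed under composition by (F1), and under limits by a diagonal argument. Let $\K$ be the set of pairs $(\tau,g)$ such that $(x_0,x)\mapsto(x_0+t\tau,e^{tg}(x))$ is in $\mathcal R$ for all $t\geq0$. By (F2) and (F3), $\K$ is a closed convex cone. It contains every $(1,f^u)$.

Let $g\in E(\K)$ be complete, and let $(\tau,g')\in\K$. Conjugating by $e^{sg}$ shows that $(\tau,(e^{sg})^*g')\in\K$ for all real $s$. For constant $g$, this says that $\K$ is stable, so $E(\K)$ contains all the $\V_i$. For $g'\in E(\K)$, differentiating at $s=0$ gives $[g,g']\in E(\K)$. Lemma \ref{lem:lie} yields $\mathfrak L\subset E(\K)$.

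Let $\Psi\in\Gamma(\G)$. Write $\Psi=\Psi(0)+A\bar\Psi$ with $A=D\Psi(0)$, so that $\bar\Psi\in\Gamma(\G)$, $\bar\Psi(0)=0$ and $D\bar\Psi(0)=I$. The group $H$ is connected: its off-diagonal blocks can be shrunk to zero, and its diagonal blocks range over connected groups. Take a smooth path $A_t$ in $H$ from $I$ to $A$, and put
\[
\Psi_t(x)=t\Psi(0)+A_t\,\bar\Psi(tx)/t .
\]
This family extends smoothly to $\Psi_0=\mathrm{id}$, ends at $\Psi_1=\Psi$, and stays in $\Gamma(\G)$. Its generator $g_t=(\partial_t\Psi_t)\circ\Psi_t^{-1}$ satisfies $Dg_t\circ\Psi_t=(\partial_tD\Psi_t)(D\Psi_t)^{-1}\in\mathfrak h$. Thus $g_t\in\mathfrak L$, and (F4) shows that $(x_0,x)\mapsto(x_0,\Psi(x))$ is in $\mathcal R$.

It remains to fix the duration. Since $f^0\in\mathfrak L$, we have $(1,0)=(1,f^0)+(0,-f^0)\in\K$. So for $0<\delta<T$ there are inputs whose durations tend to $T-\delta$ and whose transition maps tend to $\Psi$. Extend them by $u=0$ up to time $T$. Their transition maps then tend to $e^{\delta f^0}\circ\Psi$, which tends to $\Psi$ as $\delta\to0$.
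\end{proof}

Finally, we turn approximation into exact steering by adjusting switching times.

\begin{proposition}\label{prop:exact}
A universal system is controllable. If its state graph is strongly connected and $N\geq2$, it is $k$-controllable for every $k$.
\end{proposition}
\begin{proof}
Let $z,z'\in\R^n$, $n=kN$, be the initial and final tuples. Maps and fields act on tuples entry by entry. We need two facts:
\begin{itemize}
\item[(A)] $\Gamma(\G)$ acts transitively on tuples of distinct states;
\item[(B)] the vectors $(\Psi^*f^u)(z)$, with $\Psi\in\Gamma(\G)$ and $u\in\R^M$, lie in no affine hyperplane.
\end{itemize}
For $k=1$, translations give (A). They also show that the vectors in (B) include all values of $f$. If these lay in a hyperplane, some nonzero linear function of $x$ would have constant time derivative. Its value at time $T$ would not depend on the input, contradicting universality.

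In the strongly connected case, $\Gamma(\G)$ contains the twists
\[
x\mapsto c+\exp\big(\rho(|x-c|^2)\Omega\big)(x-c),
\]
with $\Omega$ skew-symmetric and $\rho$ a smooth cutoff equal to one near zero. Indeed, they rotate each sphere about $c$ and so preserve volume. A twist of small support moves one entry of a tuple to any nearby position and fixes the others. Hence the orbits are open. The set of tuples is connected for $N\geq2$, which gives (A). Since $f\not\equiv0$, by (A) we can choose $u$ and $\Psi$ with $f^u\neq0$ at all entries of $\Psi(z)$. Precomposing $\Psi$ with small twists centered at the entries of $z$ rotates the $k$ entries of $(\Psi^*f^u)(z)$ independently. We obtain a product of $k$ spheres, which gives (B).

By (B), there are fields $g_l=\Psi_l^*f^{u_l}$, $0\leq l\leq n$, whose values at $z$ are affinely independent. Put
\[
\Lambda(s)=e^{s_ng_n}\circ\dots\circ e^{s_0g_0}(z).
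\]
The restriction of $D\Lambda(0)$ to $\{\sum s_l=0\}$ is invertible. The same holds at $s^*=(\delta,\dots,\delta)$ for small $\delta>0$, and we may assume $(n+1)\delta<T$. By (A), choose $\Theta\in\Gamma(\G)$ with $\Theta(\Lambda(s^*))=z'$. Take a small closed ball about $s^*$ in the set $\{\sum s_l=(n+1)\delta,\ s_l>0\}$. Then $\Theta\circ\Lambda$ maps it diffeomorphically onto a neighborhood of $z'$. By Brouwer's theorem, every continuous map that is uniformly close enough to $\Theta\circ\Lambda$ on this ball takes the value $z'$.

Since $e^{s_lg_l}=\Psi_l^{-1}\circ e^{s_lf^{u_l}}\circ\Psi_l$, the map $\Theta\circ\Lambda$ alternates $n+1$ arcs of constant input with $n+2$ fixed elements of $\Gamma(\G)$. Replace each of the latter by a sufficiently close transition map of duration $(T-(n+1)\delta)/(n+2)$. For some $s$ in the ball, the resulting input maps $z$ to $z'$, and its duration is $T$.
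\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and Corollary \ref{cor:k}]
If $\G$ is not input-connected, the unreachable variables evolve independently of the input. No system is then $k$-controllable for any $k$, or universal.

If $\G$ is input-connected, apply Lemma \ref{lem:generic} to the $N+M$ coordinate vectors. We take as the systems in (a) and (b) those that are transitive along all of them. They have graph $\G$, because a component with dense translates in $v_j$ must depend on $v_j$. By Lemmas \ref{lem:rich}, \ref{lem:prop} and \ref{lem:univ}, the systems in (a), (b) and (c) are universal. Proposition \ref{prop:exact} gives their controllability and the sufficiency in the corollary.

If the state graph is not strongly connected, it has a root SCC $S\neq\sf X$, and two distinct states that agree on $S$ do so at all times. If $N=1$, the order of two states is preserved. Either fact excludes $k$-controllability for $k\geq2$.
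\end{proof}

\section{Proof of the Structural Readability Theorem}

\begin{proposition}\label{prop:read}
Let $\{f,h\}$ be universal and transitive along every coordinate vector, and let $T>0$. Then $x_j$ is a limit of functions $h_p\circ\Phi_u$, with $u$ of duration $T$, iff there is a path from ${\sf x}_j$ to ${\sf y}_p$. The path is necessary for every system in $\F(\G)$.
\end{proposition}
\begin{proof}
If there is no path, then $D\Phi_u\in H$ gives $\partial_j(h_p\circ\Phi_u)\equiv0$ for every input.

Suppose that there is a path, with last edge ${\sf x}_m\to{\sf y}_p$. By universality it suffices to approximate $x_j$ by functions $h_p\circ\Psi$ with $\Psi\in\Gamma(\G)$. By transitivity, translates of $h_p$ approximate $x_m/\lambda$ for each $\lambda>0$. If $j=m$, take $\lambda=1$. Otherwise the linear shear that replaces $x_m$ by $x_m+\lambda x_j$ is in $\Gamma(\G)$, because $j\preceq m$. Precomposing the translates with this shear, we approximate $x_j+x_m/\lambda$. Now let $\lambda\to\infty$.
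\end{proof}

The systems in (a) and (b) satisfy the hypotheses of Proposition \ref{prop:read}. This proves Theorem \ref{thm:main}(ii).

\section{Proof of the Control-Affine and Small-Input Theorems}

Both proofs use an infinitesimal consequence of saturation. Let $\mathcal I$ be the closed span of the fields \eqref{eq:br}, computed at $u=0$.

\begin{lemma}\label{lem:rank}
If $f$ is entire and saturates, then $\mathcal I$ contains all the $\V_i$. Consequently the accessibility rank condition holds at every $(x,0)$, and the system is accessible.
\end{lemma}
\begin{proof}
By the Jacobi identity, the fields \eqref{eq:br} span an ideal in the Lie algebra generated by the $g_\alpha$. So $\mathcal I$ is a Lie algebra and $[g_0,\mathcal I]\subset\mathcal I$. For a constant field $c\in\mathcal I$, Taylor's formula reads
\[
f(\cdot+c,u)=\sum_{k,\alpha}\frac{u^\alpha}{k!\,\alpha!}\operatorname{ad}_c^kg_\alpha ,
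\]
and every term with $(k,\alpha)\neq(0,0)$ is in $\mathcal I$. Thus $\K=\{(\tau,g):g-\tau g_0\in\mathcal I\}$ is stable, and $E(\K)=\mathcal I$ contains the $\V_i$. In particular $\partial_i\in\mathcal I$ for all $i$, which gives the rank condition.

If $\xi$ were an autonomous element, then $L_{g_0}\xi^{(k)}=\xi^{(k+1)}$ and $L_{g_\alpha}\xi^{(k)}=0$ for $\alpha\neq0$. By induction on $n$, the fields \eqref{eq:br} would annihilate all the $\xi^{(k)}$. Hence $\xi$ would be constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:affine}]
Assume (i) or (ii). Then $\G$ is input-connected, by Theorem \ref{thm:old} or \ref{thm:main}. For ${\sf x}_i\in{\sf X}_0$ the dynamics is $\dot x_i=c_i+\sum_jB_{ij}u_j$, with constant coefficients. If these rows of $B$ were dependent, a nonzero linear function of $x$ would have constant time derivative. This excludes both accessibility and controllability. So the rows have a nonzero maximal minor, and a nonzero term of its expansion is the matching in (iii).

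Assume (iii). The minor given by the matching is a nonzero polynomial in the entries of $B$. So there is a $B$ with zero pattern $\sf B$ whose ${\sf X}_0$-rows are independent. Fix any such $B$. Let $\Delta$ consist of its columns and the coordinate vectors of $\R^N$. By Lemma \ref{lem:generic}, applied to the state graph, a residual set of entire drifts $f(x)$ are transitive along all vectors of $\Delta$, and hence rich along them. With a linear output of pattern $\sf C$, the system $f(x)+Bu$ has graph $\G$. We show that it saturates.

Let $\K$ be stable. Divide $(1,f+Bu)$ by $|u|$ and let $u\to\infty$ along each half-axis. This shows that the columns of $B$ are in $E(\K)$. Call ${\sf x}_j$ \emph{active} if $c_j\neq0$ for some $c\in\Delta\cap E(\K)$. Every driver node is active. If ${\sf x}_j$ is active and ${\sf x}_j\to{\sf x}_i$, then richness gives $\V_i\subset E(\K)$, so ${\sf x}_i$ is active. Hence all state nodes are active, and $\V_i\subset E(\K)$ for ${\sf x}_i\notin{\sf X}_0$.

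The vectors $\partial_i$ with ${\sf x}_i\notin{\sf X}_0$, together with the columns of $B$, span $\R^N$. So $E(\K)$ also contains $\V_i=\R\partial_i$ for ${\sf x}_i\in{\sf X}_0$. Lemma \ref{lem:rank} now gives (i). Lemma \ref{lem:univ} and Proposition \ref{prop:exact} give (ii).
\end{proof}

\begin{remark}
Controllability need not be generic if the coefficients of $u$ are allowed to depend on the state. Every control-affine system near $\dot x=1+xu$ has a state where the coefficient of $u$ vanishes and the drift is positive. That state cannot be crossed from right to left.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:small}]
The \emph{required conditions} are the accessibility rank condition and, if $\G$ is output-connected, the observability rank condition.

\emph{Step 1.} We claim that every $\{\bar f,\bar h\}\in\mathcal P_r$ is the order-$r$ Taylor polynomial, at $v=0$, of an entire pair that satisfies the required conditions at $v=0$. Let $\Sigma^{[r]}$ be the Taylor polynomial of $\Sigma$, and take
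\[
f=\bar f-\Sigma^{[r]}+\Sigma,\qquad h_p=\bar h_p+\sum_{{\sf x}_m\to{\sf y}_p}x_m^{r+2}.
\]
By Lemmas \ref{lem:rich}(ii) and \ref{lem:prop}, $f$ saturates. Lemma \ref{lem:rank} gives the first condition.

Let $\mathcal O$ be the closed span of the functions \eqref{eq:obs}. It is invariant under every $L_{g_\alpha}$, hence under $L_g$ for all $g\in\mathcal I$. For each edge ${\sf x}_m\to{\sf y}_p$ it therefore contains $\partial_m^{r+1}h_p=(r+2)!\,x_m$. If $x_i\in\mathcal O$ and ${\sf x}_j\to{\sf x}_i$, then $x_j=L_{x_j\partial_i}x_i\in\mathcal O$. So $\mathcal O$ contains all coordinates when $\G$ is output-connected, which gives the second condition.

\emph{Step 2.} Consider only the expressions \eqref{eq:br} and \eqref{eq:obs} with $n+\sum_l|\alpha_l|<r$. The values of these fields, and the differentials of these functions, are at $v=0$ polynomials in the Taylor coefficients of order at most $r$. Let $Z_r\subset\mathcal P_r$ be the real algebraic set where they do not suffice for the required conditions. For $s>r$, the truncation $\pi:\mathcal P_s\to\mathcal P_r$ maps $Z_s$ into $Z_r$.

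Let $W$ be an irreducible component of $Z_r$. Applying Step 1 to a point of $W$ gives $\pi^{-1}(W)\not\subset Z_s$ for all large $s$. The set $\pi^{-1}(W)$ is the product of $W$ and a vector space, so it is irreducible. Its proper algebraic subsets therefore have smaller dimension \cite[Section 2.8]{bcr}. As there are finitely many components, $Z_s$ has larger codimension than a nonempty $Z_r$ for large $s$. Iterating, we can fix $r$ such that $Z_r$ is empty or has codimension greater than $N+M$.

\emph{Step 3.} Given a smooth pair, let $R_v\in\mathcal P_r$ be the order-$r$ Taylor polynomial at zero of its translate $\{f,h\}(v+\cdot)$. If $\{f,h\}+Q$ fails a required condition at $v$, then $R_v+Q(v+\cdot)\in Z_r$. So $Q$ is in the image of $\R^{N+M}\times Z_r$ under the smooth map
\[
(v,R)\mapsto(R-R_v)(\cdot-v).
\]
The set $\R^{N+M}\times Z_r$ is a finite union of manifolds of dimension less than $\dim\mathcal P_r$ \cite[Section 2.9]{bcr}. Hence its image has measure zero.
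\end{proof}

\section{Discussion and Concluding Remarks}

For generic dynamics on an input-connected network, the graph imposes only two kinds of constraint on the diffeomorphisms that inputs can approximate. A variable cannot be affected by variables that have no path to it. Each SCC preserves its own orientation, and also its own volume if it has no self-loop. In particular, deleting edges preserves generic controllability as long as the graph stays input-connected, although it may shrink $\Gamma(\G)$. This gives a rigorous form, for generic dynamics and unrestricted inputs, to the prediction in \cite{aam} that damage which disconnects no node from the inputs leaves the attainable states unchanged.

Our results have three limitations. First, the proofs of universality and readability use large inputs and large excursions of the state, for which we give no bounds. They rely on the behavior of the couplings far from the origin, and Example \ref{ex:groups} shows that universal systems need not form an open set. For bounded inputs we prove only the local conclusions of Theorem \ref{thm:small}. Second, our observability results assume that the graph is input-connected, so they do not strengthen Theorem \ref{thm:old}(ii) for other graphs. Third, we do not estimate the degree $r$ in Theorem \ref{thm:small}. Relating this degree, and the control effort, to the depth and branching of the network remains open.

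\end{document}
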